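# Solvability of the dual Riccati inequality of optimal control: a Jacobi criterion in dimension one and hardness in dimension two

Claude

*Autonomous unpublished manuscript*

**Abstract:** The second order dual sufficient optimality conditions assume that a certain Riccati inequality has a symmetric solution $Q(t)$. We ask when it does. For a scalar state and continuous coefficients we give a necessary and sufficient condition of Jacobi type, and show that the solutions form a path connected set. For two state variables the inequality simulates nondeterministic counter programs. As a consequence, deciding whether $\dot Q<QW(t)Q-I$ has a solution is NP-hard for continuous piecewise linear $2\times2$ functions $W$ with rational data written in binary. It is PSPACE-hard if a part of $W$ is periodic and the number of periods is also written in binary. The solution set can have exponentially many components. All this occurs at unique global minimizers for which the primal Riccati test succeeds.

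**Keywords:** optimal control problem, dual sufficient optimality conditions, Riccati inequality, Jacobi condition, computational complexity.

## 1. Introduction

Fix an interval $[a,b]$, a point $x_0\in R^n$ and a compact convex set $U$ of control values. Denote by (C) the problem

$$\text{minimize } J(x,u):=\int_a^b g(t,x,u)\,dt+l^0(x(b))$$
$$\text{subject to } \dot x=f(t,x,u),\quad x(a)=x_0,\quad u(t)\in U .$$

For an admissible pair $(\bar x,\bar u)$ with adjoint arc $\bar p$, put $A:=f_x$ and $B:=f_u$. Let $W,S,R$ be the $xx$, $ux$ and $uu$ derivatives of $g-\langle\bar p(t),f\rangle$. All are evaluated at $(t,\bar x(t),u)$. The main assumption of Theorem 4.1 of Młynarska (2001) is that some Lipschitz symmetric matrix function $Q$ satisfies the *dual Riccati inequality*

$$\dot Q<F(t,Q,u):=AQ+QA^T+QWQ-(SQ+B^T)^TR^{-1}(SQ+B^T),\quad u\in U. \tag{1}$$

That paper does not discuss when such a function exists.

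The question already has content for the problem $(\mathrm C_W)$:

$$\text{minimize } \tfrac12\int_0^b\big(|u|^2+\langle x,W(t)x\rangle\big)dt+|x(b)|^2$$
$$\text{subject to } \dot x=u,\quad x(0)=0,\quad |u|\le1,$$

with $W$ continuous and symmetric. At the zero pair, with $\bar p=0$, inequality (1) reads

$$\dot Q<QW(t)Q-I. \tag{2}$$

The other assumptions of the quoted theorem hold as soon as $Q(b)<0$. Any solution of (2) can be given this property by subtracting $\lambda\max\{0,1-(b-t)/\eta\}I$, with first $\lambda$ large and then $\eta$ small. So the theorem applies to the zero pair exactly when (2) is solvable.

The primal counterpart of (2), which underlies the conditions of Zeidan (1984), is

$$\dot P>P^2-W(t). \tag{3}$$

Its theory is classical. The solutions form a convex set, and one with $P(b)<2I$ exists if and only if the solution of the Riccati equation with $P(b)=2I$ exists on $[0,b]$; see Reid (1972) and Theorem 1 of Seiler et al. (2019). The substitution $P=Q^{-1}$ connects (2) and (3) only where both matrices are nonsingular, and the quadratic term of (2) may be indefinite.

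For *algebraic* Riccati inequalities with an indefinite quadratic term, criteria in terms of the Hamiltonian matrix are known; see Barabanov and Ortega (2004) and Kissi (2015). For Riccati differential equations, various sufficient conditions for global existence are available; see Jones (1978) and Abou-Kandil et al. (2003). Bilinear matrix inequalities of unbounded size are NP-hard (Toker and Özbay, 1995). We know of no earlier hardness result for a single Riccati differential inequality of fixed size.

We show that the answer changes between $n=1$ and $n=2$. Section 2 gives an elementary criterion for $n=1$. Sections 3 and 4 show that for $n=2$ inequality (2) can simulate a counter program, an entry of $Q^{-1}+\int W$ serving as the counter. Section 5 deduces NP-hardness, PSPACE-hardness for a compressed input, and PSPACE-completeness of a version with prescribed bounds. The idea of splitting a tightly constrained path in two and rejoining the branches with an offset comes from the work of Canny and Reif (1987) on motion planning. Here it has to be realized by the single coefficient $W$.

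## 2. Solvability criterion in dimension one

Symmetric matrices are ordered as quadratic forms, $\|\cdot\|$ is the operator norm, and $X[v]:=\langle v,Xv\rangle$. The standing hypothesis is:

(H1) $A,B,W,S,R$ are continuous on $[a,b]\times U$, and $R>0$.

DEFINITION 2.1 *A solution of* (1) *is a Lipschitz symmetric function $Q$ on $[a,b]$ for which there is a number $\gamma>0$, called a margin, such that $\dot Q\le F(t,Q,u)-\gamma I$ for almost all $t$ and all $u\in U$. The set of solutions carries the topology of uniform convergence.*

By continuity and compactness, this is equivalent to the formulation with generalized derivatives in Młynarska (2001). For $n=1$ we write $F(t,q):=\min_{u\in U}F(t,q,u)$.

THEOREM 2.1 *Let $n=1$ and assume* (H1). *Inequality* (1) *has a solution if and only if no solution of $\dot q=F(t,q)$ on a subinterval $(s,s')\subset[a,b]$ satisfies $q(s+)=+\infty$ and $q(s'-)=-\infty$. When nonempty, the set of solutions of* (1) *is path connected.*

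*Proof.* Suppose that $Q$ solves (1) and that such a $q$ exists. Then $q-Q$ is positive near $s$ and has a first zero. Near that zero its derivative is at least $F(t,q)-F(t,Q)+\gamma>0$ a.e., which is impossible.

For the converse we use the Prüfer substitution $q=\tan\varphi$. The equation becomes $\dot\varphi=\Phi(t,\varphi)$, where $\Phi(t,\varphi)=\cos^2\varphi\,F(t,\tan\varphi)$ is a minimum of quadratic forms in $(\cos\varphi,\sin\varphi)$. Thus $\Phi$ extends to a bounded continuous function on $[a,b]\times R$, Lipschitz in $\varphi$.

Let $\varphi_s$ be the solution with $\varphi_s(s)=\pi/2$. We claim that $\varphi_s(t)>-\pi/2$ for $a\le s\le t\le b$. Otherwise, between the first visit to $-\pi/2$ and the last preceding visit to $\pi/2$, the function $\tan\varphi_s$ would be a forbidden solution. By compactness and continuous dependence, for small $\eta>0$ the solutions of

$$\dot\psi_s=\Phi(t,\psi_s)-\eta,\qquad \psi_s(s)=\pi/2-\eta$$

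satisfy $\psi_s(t)>-\pi/2+\eta$ for $t\ge s$. Put $\psi(t):=\min_{a\le s\le t}\psi_s(t)$, so that $|\psi|\le\pi/2-\eta$.

The functions $\psi_s$ have a common Lipschitz constant, and each starts at the level $\pi/2-\eta\ge\psi$. Hence $\psi$ is Lipschitz. If $s$ attains the minimum at time $t$, then $\psi\le\psi_s$ to the right of $t$, with equality at $t$. So $\dot\psi\le\Phi(t,\psi)-\eta$ a.e., and $\tan\psi$ solves (1).

Finally, the minimum of two solutions is a solution, so it suffices to join solutions $Q_0\le Q_1$. Choose $\Lambda>0$ with $-\Lambda\le F(t,q)-1$ whenever $Q_0(t)\le q\le Q_1(t)$. The functions $\max\{Q_0,\min\{Q_1,\Lambda(\sigma-t)\}\}$ are solutions, and they pass continuously from $Q_0$ to $Q_1$ as $\sigma$ increases. ■

For (2), the solutions of the scalar equation are the quotients $q=-x/\dot x$, where $\ddot x=Wx$. Therefore *the scalar inequality* (2) *is solvable if and only if no nontrivial Jacobi field vanishes between two of its critical points in $[0,b]$.*

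The proof depended on taking minima of solutions. This operation is not available for matrices.

## 3. Monotone paths in dimension two

In this section and the next, $n=2$. Put

$$E:=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad \tau:=10^{-4},\quad t_0:=1+\tau,\quad t_1:=t_0+\delta,\quad b:=t_1+1+\tau .$$

We assume the following:

(H2) $0<\delta\le10^{-6}$, and $\Gamma$ is a $C^1$ symmetric function on $[t_0,t_1]$ with $\|\Gamma\|\le55$. At both endpoints $\Gamma=20E$ and $\dot\Gamma=0$.

Let $\kappa$ be the symmetric tent function on $[0,\tau]$ with integral $1$. Define the continuous function

$$W(t):=\begin{cases}-\kappa(t)\,(I+E/20)&\text{on }[0,\tau],\\ \dot\Gamma(t)&\text{on }[t_0,t_1],\\ -\kappa(b-t)\,(I-E/20)&\text{on }[b-\tau,b],\\ 0&\text{elsewhere.}\end{cases} \tag{4}$$

THEOREM 3.1 *Assume* (H2) *and let $W$ be given by* (4).

(i) *If $Q$ solves* (2), *then $\det Q<0$ on $[t_0,t_1]$. There the function $L:=Q^{-1}+\Gamma$ is nondecreasing, $\|L\|<1$ and $\det(L-\Gamma)<0$.*

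(ii) *Let $L$ be Lipschitz and symmetric on $[t_0,t_1]$, with $\|L\|\le\frac12$, $\dot L\ge10^4I$ a.e. and $\det(L-\Gamma)<0$. Then $(L-\Gamma)^{-1}$ extends to a solution $Q$ of* (2) *with margin $\tau$. Outside $[t_0,t_1]$, the norms of $Q$ and $\dot Q$ are bounded by an absolute constant.*

(iii) *Inequality* (3) *has a solution with $P(b)<2I$, and the zero pair is the unique global minimizer for* $(\mathrm C_W)$.

*Proof.* We begin with three observations. First, where $Q=P^{-1}$,

$$QWQ-I-\dot Q=Q(\dot P+W-P^2)Q. \tag{5}$$

Second, if $Y\le Y'$ and both have negative determinant, then $Y^{-1}\ge Y'^{-1}$, strictly if $Y<Y'$. Indeed, every matrix on the segment between them has a positive and a negative direction, so we may differentiate the inverse along the segment.

Third, the substitution $Q(t)\to-Q(b-t)$ preserves the form of (2). It exchanges the two end parts of (4), with $E$ replaced by $-E$.

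We write $K:=(I+E/20)^{-1}$ and note that $K-I=(-I-20E)^{-1}$.

(i) For a unit vector $v$, let $q:=(K^{-1/2}QK^{-1/2})[v]$. On $[0,\tau]$, inequality (2) and the Schwarz inequality give $\dot q\le-\kappa q^2$. If $q(\tau)>0$, then $q>0$ on $[0,\tau]$ and $1/q(\tau)\ge1/q(0)+1>1$. Hence $Q(\tau)<K$. Since $\dot Q<-I$ on $[\tau,t_0]$, we obtain the first of the inequalities

$$Q(t_0)<(-I-20E)^{-1},\qquad Q(t_1)>(I-20E)^{-1}. \tag{6}$$

The second follows by symmetry. So $Q(t_0)$ has a negative direction and $Q(t_1)$ has a positive one.

Let $\Psi$ be a fundamental matrix of $\dot\Psi=-\frac12WQ\Psi$. Then

$$\frac{d}{dt}(\Psi^TQ\Psi)=\Psi^T(\dot Q-QWQ)\Psi<0 .$$

Thus negative directions persist forward in time, and positive directions persist backward. It follows that $\det Q<0$ on $[t_0,t_1]$. By (5), $\dot L>Q^{-2}>0$ there. Inverting (6) gives $L(t_0)>-I$ and $L(t_1)<I$.

(ii) On $[t_0,t_1]$ put $P:=L-\Gamma$ and $Q:=P^{-1}$. Then $\|P\|\le56$ and $\dot P+W\ge10^4I$, so the right side of (5) is at least $I$. On $[0,\tau]$ put

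$$P(t):=\Big(\int_0^t\kappa\Big)K^{-1}+(\tau+2t)I,\qquad Q:=P^{-1}.$$

Here $\tau I\le P\le1.06I$ and $\dot P+W=2I$, so the right side of (5) is at least $I/2$. Moreover,

$$Q(\tau)\ge K-3\tau K^2\ge K-4\tau I,$$
$$Q(t_0)\le(-\tfrac12I-20E)^{-1}\le K-I-10\tau I .$$

The last inequality compares the eigenvalues $-1/20.5$, $1/19.5$ with $-1/21$, $1/19$. Linear interpolation on $[\tau,t_0]$ therefore has slope at most $-(1+6\tau)I$. The extension to $[t_1,b]$ is symmetric. The asserted bounds follow from these formulae.

(iii) Put $P(t):=\zeta(t)I-\int_\tau^tW$, where $\zeta$ is piecewise linear and $\zeta(0)=-1/4$. Let its slope be $2$ on the two end intervals, $1/10$ on the two intervals of length one, and $10^4$ on $[t_0,t_1]$. Then $-1/4\le\zeta<0$. On these three kinds of interval, $\|P\|$ is at most $1.3$, $1/4$ and $76$, respectively. Hence $\dot P+W=\dot\zeta I>P^2$, and $P(b)<2I$. For any admissible pair,

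$$2J=\int_0^b\big(|\dot x+Px|^2+(\dot P+W-P^2)[x]\big)dt+(2I-P(b))[x(b)],$$

which is positive unless $x=0$. ■

The problem has become one of evasion: an increasing path $L$ must keep $L-\Gamma$ indefinite while $\Gamma$ moves as we prescribe. We now describe constraints that $\Gamma$ can impose in this way.

DEFINITION 3.1 *A gate is a triple $(\theta,\alpha,\beta)$ with $|\theta|\le1$ and $|\alpha|,|\beta|\le2$. A symmetric matrix $X$ passes the gate if*

$$\big(X[(1,\theta)]-\alpha\big)\big(X_{22}-\beta\big)<0. \tag{7}$$

For $\|X\|<2$, each single inequality $X[(1,\theta)]\gtrless\alpha$ is a gate, with $\beta=\pm2$. Likewise $X_{22}\gtrless\beta$ is a gate, with $\theta=0$ and $\alpha=\pm2$.

With a gate we associate the line

$$G(s):=\begin{pmatrix}\alpha-\theta^2\beta&0\\0&\beta\end{pmatrix}+sH_\theta,\qquad H_\theta:=\begin{pmatrix}-2\theta&1\\1&0\end{pmatrix}.$$

The *loop* of the gate is the polygon with successive vertices $20E$, $G(20)$, $G(-20)$, $G(20)$, $20E$. Its points have norm less than $53$. The *stage* of a finite list of gates is the polygon which runs through all their loops, and then through all of them a second time. The moment between the two rounds is the *middle time* of the stage.

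LEMMA 3.1 (i) *Let $\Gamma(t)$ traverse a stage. Suppose that $X(t)$ is continuous and nondecreasing, $\|X\|<2$ and $\det(X-\Gamma)<0$. Then at the middle time $X$ passes every gate of the list.*

(ii) *If $\|X\|<2$ and the left side of* (7) *is at most $-\mu$, where $0<\mu\le4$, then $\det(X-Y)\le-\mu$ for every point $Y$ of the loop.*

*Proof.* Computing in the basis $(1,\theta)$, $(0,1)$, we find

$$\det(X-G(s))=\big(X[(1,\theta)]-\alpha\big)(X_{22}-\beta)-\big(X_{12}+\theta X_{22}-\theta\beta-s\big)^2. \tag{8}$$

As $s$ goes from $20$ to $-20$, the last bracket changes sign. So in each round there is a time at which $X$ passes the gate. Both factors in (7) are nondecreasing in time. One of them is positive at some time in the first round, and one is negative at some time in the second. At the middle time they therefore have opposite signs. This proves (i).

On the line $G$, assertion (ii) follows from (8). The other points of the loop have the form $Y=20H_{\lambda\theta}+\lambda G(0)$ with $0\le\lambda\le1$. The eigenvalues of $H_{\lambda\theta}$ have opposite signs and modulus at least $\sqrt2-1>0.4$. Since $\|X-\lambda G(0)\|<6$, we get $\det(X-Y)<-4$. ■

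## 4. Simulation of counter programs

The programs considered here have one integer counter. Each instruction tests the counter and then either adds a constant to it or leaves it unchanged.

DEFINITION 4.1 *A program of length $m$ is a list of integer triples $(l_k,r_k,c_k)$, $1\le k\le m$, with $l_1=r_1=0$. A sequence $\sigma\in\{0,1\}^{m-1}$ is accepting if the numbers $y_k:=\sum_{j<k}\sigma_jc_j$ satisfy $l_k\le y_k\le r_k$ for all $k$.*

THEOREM 4.1 *Let a program of length $m$ be given, with entries bounded in modulus by an integer $\rho\ge1$. There is a continuous piecewise linear function $W$ of the form* (4), *with* (H2) *satisfied, which has the following properties.*

(a) *There is a continuous map from the set of solutions of* (2) *onto the set of accepting sequences. In particular,* (2) *is solvable if and only if an accepting sequence exists.*

(b) *If* (2) *is solvable, it has a solution with margin $10^{-4}$ and $\|Q\|,\|\dot Q\|\le(10m\rho)^c$, where $c$ is an absolute constant.*

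(c) *$W$ consists of $m$ consecutive blocks of equal length, each with $166$ linear pieces, and of a bounded number of further pieces. Up to a shift of time, the $k$-th block depends only on $m$, $\rho$ and the $k$-th triple. Each block, and the remainder of $W$, has rational data computable in time polynomial in $\log(2m\rho)$.*

*Proof.* **Construction.** Put

$$\omega:=\frac1{10\rho},\quad h:=\frac1{10m},\quad \varepsilon:=(h\omega)^2,\quad \delta:=10^{-5}h\varepsilon,\quad D:=h\begin{pmatrix}2&0\\0&1\end{pmatrix}.$$

Then $\varepsilon\le10^{-4}$ and $\|mD\|=1/5$. For the $k$-th triple, let $\vartheta:=\omega c_k$ and $v:=(1,-\vartheta)$. Consider three lists of conditions on $Z=X/h$:

(I) $\ |Z_{11}|<\varepsilon,\quad |Z_{22}|<\varepsilon,\quad 2\omega l_k-\varepsilon<Z[(1,1)]<2\omega r_k+\varepsilon$;

(II) $\ (Z[v]-1+\varepsilon)(Z_{22}-1+\varepsilon)<0,\quad (Z_{11}-\varepsilon)(Z_{22}-\varepsilon)<0$;

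(III) $\ Z[v]<1+\varepsilon,\quad Z_{22}>1-\varepsilon$.

As conditions on $X$, they consist of six, two and two gates. They will force $Z_{22}$ to rise from $0$ to $1$ essentially along one of the two rank one directions generated by $(0,1)$ and $(\vartheta,1)$. The entry $Z_{12}$ then changes by approximately $0$ or $\vartheta$.

Form the polygon consisting of stage (I), a pause, stage (II), a pause, stage (III), and the segment from $20E$ to $20E+D$. A pause is a constant segment at $20E$. Translate this polygon of $83$ segments by $(k-1)D$ and call it the $k$-th block.

Let $\Gamma$ traverse the $m$ blocks and then the segment from $20E+mD$ back to $20E$. Each segment takes time $\delta/(83m+1)$, and the velocity on it is a tent function times a constant matrix. Then (H2) holds. Since the translations disappear in $\dot\Gamma$, so does the dependence on the position of a block, and (c) follows.

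**From a solution to an accepting sequence.** Let $Q$ solve (2), and let $L$ be as in Theorem 3.1(i). For a given $k$, put $Z(t):=(L(t)-(k-1)D)/h$. Let $Z^1,Z^2,Z^3$ be its values at the middle times of the three stages of block $k$. Since $\|hZ\|<2$, Lemma 3.1(i) shows that they satisfy (I), (II) and (III), respectively. In particular, $z_k:=Z^1_{12}$ satisfies

$$\omega l_k-\tfrac32\varepsilon<z_k<\omega r_k+\tfrac32\varepsilon. \tag{9}$$

Let $k<m$, and let $Z^4$ be the value of the same function $Z$ at the middle time of the first stage of block $k+1$. Then

$$Z^1\le Z^2\le Z^3\le Z^4,\qquad |Z^4_{11}-2|<\varepsilon,\qquad |Z^4_{22}-1|<\varepsilon,\qquad Z^4_{12}=z_{k+1}.$$

Each difference $\Delta=Z^j-Z^i$, $i<j$, is positive semidefinite with diagonal entries less than $3$. The Schwarz inequality gives

$$\min\{\Delta_{11},\Delta_{22}\}<2\varepsilon\ \Longrightarrow\ |\Delta_{12}|\le\sqrt{6\varepsilon}, \tag{10}$$

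$$\Delta[v]<2\varepsilon\ \Longrightarrow\ |\Delta_{12}-\vartheta\Delta_{22}|\le\sqrt{6\varepsilon}. \tag{11}$$

By (II), $Z^2_{22}\ne\varepsilon$. Set $\sigma_k:=0$ if $Z^2_{22}>\varepsilon$, and $\sigma_k:=1$ otherwise. This is a locally constant function of $Q$.

Suppose that $\sigma_k=0$. The second gate of (II) gives $Z^2_{11}<\varepsilon$. By (10), $|Z^2_{12}-z_k|\le\sqrt{6\varepsilon}$, and so $|Z^2_{12}|<1$ by (9). As $|\vartheta|\le0.1$,

$$Z^2[v]=Z^2_{11}-2\vartheta Z^2_{12}+\vartheta^2Z^2_{22}<\varepsilon+0.2+0.02<1-\varepsilon .$$

The first gate of (II) now gives $Z^2_{22}>1-\varepsilon$. Thus (10) applies to $Z^4-Z^2$ as well, and $|z_{k+1}-z_k|\le2\sqrt{6\varepsilon}$.

Suppose that $\sigma_k=1$. The first gate of (II) gives $Z^2[v]>1-\varepsilon$. Estimate (10) applies to $Z^2-Z^1$ and, by (III), to $Z^4-Z^3$. For $\Delta=Z^3-Z^2$ we have $\Delta[v]<2\varepsilon$ and $|\Delta_{22}-1|<2\varepsilon$. Using (11), we obtain $|z_{k+1}-z_k-\vartheta|\le3\sqrt{6\varepsilon}+\varepsilon$.

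In both cases $|z_{k+1}-z_k-\omega\sigma_kc_k|\le8\sqrt\varepsilon$. Also $|z_1|<\frac32\varepsilon$. Summing and using (9), we see that $\omega y_k$ exceeds $\omega r_k$, or falls below $\omega l_k$, by at most

$$3\varepsilon+8(m-1)\sqrt\varepsilon\le8m\sqrt\varepsilon=0.8\,\omega .$$

Since $y_k,l_k,r_k$ are integers, $\sigma$ is accepting.

**From an accepting sequence to a solution.** Let $\sigma$ be accepting, and put $\sigma_m:=0$. For block $k$, let $z:=\omega y_k$, so that $|z|\le0.1$. Define

$$Z^1:=\begin{pmatrix}0&z\\z&0\end{pmatrix},\qquad Z^2:=Z^3:=\begin{pmatrix}0&z\\z&1\end{pmatrix}\quad\text{if }\sigma_k=0 .$$

If $\sigma_k=1$, take the same $Z^1$ and

$$Z^2:=\begin{pmatrix}1+2\vartheta z&z\\z&0\end{pmatrix},\qquad Z^3:=Z^2+\begin{pmatrix}\vartheta^2&\vartheta\\\vartheta&1\end{pmatrix}.$$

In the first case $|Z^2[v]|\le0.03$. In the second, $Z^2[v]=Z^3[v]=1$. Thus $Z^1,Z^2,Z^3$ satisfy (I), (II), (III). Moreover, for $X=hZ^j$, both factors of each gate of the $j$-th list have modulus at least $h\varepsilon$. For $k<m$ we also have

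$$Z^1\le Z^2\le Z^3\le\begin{pmatrix}2&\omega y_{k+1}\\\omega y_{k+1}&1\end{pmatrix}.$$

Hence the $3m$ matrices $(k-1)D+hZ^j$ form a nondecreasing sequence. Their norms are at most $0.4$.

Let $\bar L$ take these values during the corresponding stages, be linear between stages, and be constant after the last one. Put

$$L(t):=\bar L(t)+10^4(t-t_0)I .$$

The added term has norm at most $h\varepsilon/10$, so it changes each factor in (7) by at most $h\varepsilon/5$. By Lemma 3.1(ii),

$$\det(L-\Gamma)\le-(h\varepsilon/2)^2$$

during the stages. The same holds at all other times, because then $\|\Gamma-20E\|\le1/5$ and $\|L\|\le1/2$.

Theorem 3.1(ii) now gives a solution $Q$, and the sequence associated with it above is $\sigma$. This proves (a). On $[t_0,t_1]$ we have $\|Q\|\le56(2/h\varepsilon)^2$ and $\|\dot Q\|\le\|Q\|^2(\|\dot L\|+\|W\|)$. These quantities are polynomially bounded in $m\rho$, which proves (b). ■

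## 5. Complexity of the second order dual conditions

All numbers are written in binary. A continuous piecewise linear function $W$ is in *explicit form* if its rational nodes and values are listed. It is in *compressed form* if it is described by three such lists and an integer $N$: an initial part, a part repeated $N$ times, and a final part.

We use two known results. The first is the NP-completeness of SUBSET SUM (Garey and Johnson, 1979).

The second concerns bounded one-counter automata. Such an automaton has finitely many locations and a counter confined to an integer interval $[0,\beta]$. Each transition changes the location and adds a given integer to the counter, and is allowed when the counter lies in a given interval. Deciding whether a given location and counter value can be reached from the initial location with counter $0$ is PSPACE-complete (Fearnley and Jurdziński, 2015).

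THEOREM 5.1 *Fix $n\ge2$.*

(a) *Deciding whether* (2) *has a solution is NP-hard for $W$ in explicit form.*

(b) *The same problem is PSPACE-hard for $W$ in compressed form.*

(c) *For every $j\ge1$ there is a continuous $W$ with $O(j)$ linear pieces for which the set of solutions of* (2) *has at least $2^j$ connected components.*

*These statements remain true when $W$ is restricted to functions for which* (3) *has a solution with $P(b)<2I$, so that the zero pair is the unique global minimizer for* $(\mathrm C_W)$.

*Proof.* It suffices to treat $n=2$. For larger $n$, replace $W$ by $W\oplus0$. The upper left block of any solution is then a solution for $W$. Conversely, a solution $Q$ for $W$ extends to $Q\oplus(-1-2t)I$. The primal solution of Theorem 3.1(iii) extends to $P\oplus\zeta I$. Since every coefficient below has the form (4), this also proves the last assertion.

(a) Let positive integers $s_1,\dots,s_j$ with sum $\Sigma$, and a target $T$, be given. The program

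$$(0,0,s_1),\ (0,\Sigma,s_2),\ \dots,\ (0,\Sigma,s_j),\ (T,T,0)$$

has an accepting sequence exactly when some subset of the $s_i$ sums to $T$. Apply Theorem 4.1.

(b) Given an automaton, number its locations from $0$, beginning with the initial one. Encode a state by the integer

$$y=(\beta+1)\cdot\text{location}+\text{counter}\in[0,Y].$$

Each transition becomes a rule $y\to y+d$, allowed for $y^-\le y\le y^+$. After shrinking these intervals and discarding empty ones, we may assume that each allowed step begins and ends in $[0,Y]$. Put $\Lambda:=2Y+1$ and associate with a rule the three triples

$$(0,Y,\Lambda),\qquad (0,\Lambda+y^+,-2\Lambda),\qquad (y^--\Lambda,Y,\Lambda+d). \tag{12}$$

Suppose that they are entered with $y\in[0,Y]$ and followed by a test that confines the counter to $[0,Y]$. Denote the three choices by $\sigma_1,\sigma_2,\sigma_3$.

The test in the third triple excludes the values $y+\Lambda$ and $y-2\Lambda$, so $\sigma_1=\sigma_2$. The following test excludes $y-\Lambda$ and $y+\Lambda+d$, so $\sigma_3=\sigma_1$. The choice $(0,0,0)$ passes the tests in (12) and leaves $y$ unchanged. The choice $(1,1,1)$ passes them exactly when $y^-\le y\le y^+$, and produces $y+d$. Thus (12) either does nothing or applies the rule.

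Now form a program from $(0,0,0)$, then $Y$ repetitions of the concatenation of (12) over all rules, and finally $(y^*,y^*,0)$, where $y^*$ encodes the target. A reachable state is reachable in at most $Y$ steps. Hence an accepting sequence exists if and only if the target is reachable. Here $\log m$ and $\log\rho$ are polynomially bounded in the size of the automaton. By Theorem 4.1(c), a compressed form of $W$, with $N=Y$, can be computed in polynomial time.

(c) For the program consisting of $j+1$ triples $(0,0,0)$, all $2^j$ sequences are accepting. Apply Theorem 4.1(a). ■

The lower bound in (b) is exact once bounds on the solution are included in the input.

THEOREM 5.2 *Fix $n\ge2$. Given $W$ in compressed form and a positive integer $M$, it is a PSPACE-complete promise problem to distinguish the following cases:*

(i) *inequality* (2) *has a solution with margin $1/M$ and $\|Q\|,\|\dot Q\|\le M$;*

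(ii) *inequality* (2) *has no solution.*

*Proof.* Hardness follows from the proof of Theorem 5.1(b) and from Theorem 4.1(b).

For membership, enlarge $M$ so that it also bounds $2$, $b$, $\|W\|$ and $\|\dot W\|$. Divide $[0,b]$ into $25M^5$ steps of length $\eta$. Then $12M^3\eta<1/(2M)$. A nondeterministic machine guesses symmetric matrices $Q_0,Q_1,\dots$ at the nodes, with entries that are integer multiples of $\eta^2/n$. It stores only two at a time, and checks that

$$\|Q_i\|\le2M,\qquad \|Q_{i+1}-Q_i\|\le2M\eta,$$
$$\frac{Q_{i+1}-Q_i}{\eta}\le Q_iW(i\eta)Q_i-\Big(1+\frac1{2M}\Big)I .$$

This requires polynomial space.

If $\|Q\|,\|\dot Q\|\le2M$, then $QWQ$ varies by at most $12M^3\eta$ on one step. So the linear interpolant of any sequence passing the checks solves (2).

In case (i), round the given solution at the nodes to within $\eta^2$. The first two checks hold. The total error in the third is at most $3M^3\eta+2\eta+3M^2\eta^2\le12M^3\eta$, so it holds too.

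Nondeterministic and deterministic polynomial space coincide (Savitch, 1970), which completes the proof. ■

Thus, unless P = NP, no criterion checkable in polynomial time decides whether the second order dual conditions can be met for two state variables. Theorem 5.1(c) gives an unconditional obstruction as well. In contrast with the primal case, the solution set need not be a continuous image of a convex set, and so of the feasible set of any linear matrix inequality. Our reductions use exponentially large and small numbers. We make no claim about data written in unary, or about membership of the explicit problem in NP.
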